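# Worst-Case Cost of Krylov-Accelerated Block SOR Waveform Relaxation for Stokes-Type Equations on Windows of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of sweeps needed by GMRES-accelerated discrete-time block SOR (DABSOR) waveform relaxation for Stokes-type DAEs, when its two constant relaxation parameters are chosen optimally. Let the multistep formula be strongly stable and $A(\alpha)$-stable, and let a fixed pressure preconditioner approximate the steady and one-step Schur complements within a factor $\kappa\ge4$. On a window of $L$ steps, the number of sweeps that reduce the residual by $e^{-\ell}\le1/2$ is
$$\sqrt\kappa\,\ell\,\min\{1+L/\ell,\ \kappa^{\pi/(4\alpha)}\}^{1-2\alpha/\pi},$$
up to constants depending only on the formula. Thus the conjugate gradient count of a single time step is retained on all windows exactly when the formula is A-stable. A multiplier in the sweep recovers that count for every formula in the class, including BDF(3)–BDF(6). An anchored variant attains it for strongly monotone Lipschitz nonlinear problems, including backward Euler on arbitrary time grids.

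**AMS Subject Classifications:** 65F10, 65L80, 65M22, 30E10.

## 1 Introduction

Discretizing the time-dependent Stokes equations in space gives differential-algebraic equations (DAEs)
$$\dot x+Ax+By=f,\qquad -B^Tx=g, \tag{1.1}$$
for a velocity $x$ and a pressure $y$. Here $A$ is symmetric positive definite and $B$ has full column rank.

The DABSOR method of Yang [1] applies the generalized SOR splitting [2] to all time levels of a window at once. It is the discrete counterpart of the method in [3]. The analysis in [1] concerns spectral radii, but the experiments there show that the cost rises steeply with the window length and with the order of the backward differentiation formula (BDF). On one window of 120 steps, no run with BDF(4)–BDF(6) converges within 800 sweeps. That paper ends by proposing Krylov acceleration on each window.

Classical theory is discouraging about this proposal. Overrelaxation largely loses its effect in waveform relaxation [4], and so does polynomial acceleration [5]. The established remedy replaces scalar coefficients by convolution kernels [6, 7, 8].

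More recently, space-time block preconditioners for incompressible flow were studied in [9], and circulant preconditioners for linear autonomous problems in [10]. Monotonicity in the time variable was used to prove convergence of dynamic iterations in [11, 12]. The GMRES complexity bounds of [13] use a condition number and an angular eigenvalue gap. They depend on the conditioning of the eigenvectors, whereas window operators are generally defective. I know of no earlier matching upper and lower bounds in the window length for a Krylov-accelerated waveform method.

The main result, Theorem 3.1, gives such bounds for DABSOR. The upper bound uses strong under-relaxation, $\omega\approx\kappa^{-1/2}$, and residual polynomials built from a Mittag-Leffler function of order $2\alpha/\pi$. The lower bound is a worst case over matrices $A,B,Q$, and it holds even when the parameters are tuned to the problem. Theorems 4.1 and 4.2 treat nonlinear problems and remove the loss for high-order formulae. They use the anchored extragradient method [14, 15], restarting under an error bound [16], and the multipliers of Nevanlinna and Odeh [17].

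Section 2 collects facts about discrete convolutions. Section 3 defines the method and states the main theorem. Section 4 treats monotone systems, Section 5 proves the main theorem, and Section 6 contains concluding remarks.

## 2 Properties of Discrete Linear Convolution Operators

A waveform is a sequence of $L$ vectors. Let $Z$ be the shift, $(Zx)_n=x_{n-1}$ with $x_{-1}=0$. A matrix power series $\mathbf H(\zeta)=\sum H_j\zeta^j$ defines the convolution operator $\mathbf H(Z)=\sum_{j<L}H_jZ^j$, and $\mathbf H\mapsto\mathbf H(Z)$ respects sums and products. All norms come from inner products and, unless stated otherwise, are $l_2$ in time.

**Lemma 2.1.**

(a) If $\mathbf H$ is analytic and $\|\mathbf H(\zeta)\|\le m$ for $|\zeta|<r\le1$, then $\|\mathbf H(Z)\|\le r^{-L}m$.

(b) If $\mathbf H$ is analytic with Hermitian part at least $mI$ for $|\zeta|<1$, then $\mathbf H(Z)$ has Hermitian part at least $mI$.

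(c) If $\|\mathbf H(Z)\|\le\varepsilon$, then $\mathbf H^{[L]}(\zeta)=\sum_{j<L}H_j\zeta^j$ satisfies $\|\mathbf H^{[L]}(\zeta)\|\le\varepsilon/(1-|\zeta|)$ for $|\zeta|<1$.

*Proof.* For $\rho$ below the radius of analyticity, $\mathbf H(\rho Z)=\operatorname{diag}(\rho^n)\mathbf H(Z)\operatorname{diag}(\rho^{-n})$ is a compression of the convolution with symbol $\mathbf H(\rho e^{i\phi})$. Parseval's identity and a limit in $\rho$ give (a) and (b). For (c), each $H_j$ with $j<L$ is a block of $\mathbf H(Z)$. ∎

Consider a real implicit multistep formula $\sum_{j=0}^Ja_jx_{n+j}=\triangle t\sum_{j=0}^Jb_j\dot x_{n+j}$, and put
$$\sigma=\frac{a_J}{b_J\triangle t}>0,\qquad \delta(\zeta)=\frac{b_J}{a_J}\,\frac{\sum a_j\zeta^{J-j}}{\sum b_j\zeta^{J-j}}.$$
Then $\delta(0)=1$, and the discrete time derivative is $D=\sigma\delta(Z)$.

**Assumption 2.1.** In $|\zeta|\le1$ the function $\delta$ has no pole, and its only zero is $\zeta=1$, with $\delta'(1)<0$. Moreover $\sup_{|\zeta|<1}|\arg\delta(\zeta)|=\pi-\alpha$ with $0<\alpha\le\pi/2$.

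This is the meaning here of a strongly stable formula with stability angle $\alpha$. It holds for BDF(1)–BDF(6). Throughout,
$$\gamma=2\alpha/\pi,$$
and $c,C$ denote positive constants that depend only on $\delta$.

**Lemma 2.2** (cf. [17])**.** There is a function $\mu$, analytic on $|\zeta|\le1$ with real coefficients, such that $\operatorname{Re}\mu>0$ and $\operatorname{Re}(\delta/\mu)\ge0$ there.

*Proof.* The function $w=1/\delta$ is a positive multiple of $1/(1-\zeta)$ plus a bounded function. Hence $\operatorname{Re}w>-1/(2\eta)$ in the open disc for some $\eta>0$. Put $\mu=(\delta+\eta)^{1/2}$. It does not vanish, and $|\arg\mu|\le(\pi-\alpha)/2$. Also
$$(\mu/\delta)^2=w+\eta w^2=\eta\Big(w+\frac1{2\eta}\Big)^2-\frac1{4\eta}.$$
If this number is real, then $w$ is real, hence positive, and so the number is positive. Thus $\mu/\delta$ is never purely imaginary in the open disc. It is positive at $0$, so its real part is positive throughout. ∎

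## 3 The Krylov-Accelerated DABSOR Method

After moving the starting values to the right-hand side, the discrete form of (1.1) on one window is
$$(D+A)x+By=f,\qquad -B^Tx=g. \tag{3.1}$$
Let $Q$ be a symmetric positive definite pressure preconditioner. For $\kappa\ge4$, let $\mathcal P_\kappa$ be the class of triples $(A,B,Q)$, of any dimensions, with
$$\kappa^{-1}Q\preceq B^T(\sigma I+A)^{-1}B,\qquad B^TA^{-1}B\preceq Q. \tag{3.2}$$
No commutativity is assumed. For $z=(x,y)$ we use the norm
$$\|z\|_\kappa^2=\|x\|_A^2+\kappa^{-1}\|y\|_Q^2,\qquad \|x\|_A^2=\langle Ax,x\rangle.$$

**Method 3.1 (Krylov-accelerated DABSOR).** For $0<\omega<2$ and $\tau>0$, the sweep $z'=\mathcal K(z)$ of [1] is
$$\Big(D+\frac1\omega A\Big)x'=\Big(\frac1\omega-1\Big)Ax-By+f,\qquad y'=y+\tau Q^{-1}(B^Tx'+g). \tag{3.3}$$
Apply GMRES in the norm $\|\cdot\|_\kappa$ to $z-\mathcal K(z)=0$. Each step costs one sweep.

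Let $K$ be the linear part of $\mathcal K$ and let $T=I-K$, which is invertible. After $k$ steps the residual norm is $\min_p\|p(T)r_0\|_\kappa$, taken over real polynomials of degree at most $k$ with $p(0)=1$. Define
$$N(\kappa,L,\varepsilon)=\sup_{(A,B,Q)\in\mathcal P_\kappa}\ \min_{\omega,\tau}\ \min\big\{k:\ \|r_k\|_\kappa\le\varepsilon\|r_0\|_\kappa\text{ for every initial waveform}\big\}.$$

**Theorem 3.1.** Let Assumption 2.1 hold, and let $\kappa\ge4$, $L\ge1$ and $0<\varepsilon\le1/2$. Put
$$\ell=\log(1/\varepsilon),\qquad \Lambda=\min\{1+L/\ell,\ \kappa^{1/(2\gamma)}\},\qquad \Phi=\sqrt\kappa\,\ell\,\Lambda^{1-\gamma}.$$
Then
$$c\,\Phi\le N(\kappa,L,\varepsilon)\le C\,\Phi.$$
The upper bound holds for every problem in $\mathcal P_\kappa$ with
$$\omega=\frac1{1+\sqrt\kappa},\qquad\tau=\sqrt\kappa. \tag{3.4}$$

For the BDF formulae the exponents are as follows. The angles are quoted from [18].

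| Order | $\alpha$ | Exponent of $L/\ell$ | Cost on long windows |
|---|---|---|---|
| 1, 2 | $90^\circ$ | 0 | $\kappa^{0.5}\ell$ |
| 3 | $86.03^\circ$ | 0.044 | $\kappa^{0.523}\ell$ |
| 4 | $73.35^\circ$ | 0.185 | $\kappa^{0.613}\ell$ |
| 5 | $51.84^\circ$ | 0.424 | $\kappa^{0.868}\ell$ |
| 6 | $17.84^\circ$ | 0.802 | $\kappa^{2.522}\ell$ |

**Remark 3.1.** The conjugate gradient bound for one implicit step with the same $Q$ is of order $\sqrt\kappa\,\ell$. By the theorem, windows of $O(\ell)$ steps keep this count for every formula. For A-stable formulae, all windows keep it.

## 4 Convergence Analysis for Monotone Systems

In this section the time levels may carry any inner product, $D$ is any real $L\times L$ matrix acting in time, and $F$ is a possibly nonlinear map of velocity waveforms. Let (3.2) hold for some $\sigma>0$, and consider
$$Dx+F(x)+By=f,\qquad -B^Tx=g. \tag{4.1}$$

**Assumption 4.1.** For some $M\ge1$ we have $\|D\|\le M\sigma$ and, for all $x,\tilde x$ and $e=x-\tilde x$,
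$$\|F(x)-F(\tilde x)\|_{A^{-1}}\le M\|e\|_A,\qquad \langle De+F(x)-F(\tilde x),e\rangle\ge M^{-1}\|e\|_A^2.$$

By strong monotonicity, (4.1) has a unique solution $z_*$, and the sweep $z'=\mathcal K(z)$ given by
$$Dx'+F(x')+\sqrt\kappa A(x'-x)+By=f,\qquad y'=y+\sqrt\kappa\,Q^{-1}(B^Tx'+g) \tag{4.2}$$
is well defined. For $F(x)=Ax$ this is (3.3) with the parameters (3.4).

### 4.1 Stability and Monotonicity

**Lemma 4.1.** Under Assumption 4.1, the solutions $z,\tilde z$ of (4.1) with data $(f,g)$ and $(\tilde f,\tilde g)$ satisfy
$$\|z-\tilde z\|_\kappa\le18M^3S,\qquad S=\|f-\tilde f\|_{A^{-1}}+\sqrt\kappa\,\|g-\tilde g\|_{Q^{-1}}.$$

*Proof.* Write $x,y,f,g$ for the differences, and $\varphi$ for the difference of the values of $F$. Then $Dx+\varphi+By=f$ and $-B^Tx=g$. Put $E=\|x\|_A+\kappa^{-1/2}\|y\|_Q$.

Testing with $x$ gives $\|x\|_A^2\le MSE$. Since $D$ commutes with the spatial matrices, testing with $\sigma^{-1}Dx$ gives
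$$\sigma^{-1}\|Dx\|^2=\sigma^{-1}\big(\langle f-\varphi,Dx\rangle+\langle y,Dg\rangle\big)\le MSE+M^2\|x\|_A^2\le2M^3SE.$$
By (3.2),
$$\kappa^{-1/2}\|y\|_Q\le\|By\|_{(\sigma I+A)^{-1}}\le S+M\|x\|_A+\sigma^{-1/2}\|Dx\|.$$
Therefore $E\le S+4\sqrt{M^3SE}\le S+E/2+8M^3S$, which gives the claim. ∎

**Lemma 4.2.** Under Assumption 4.1, the map $\mathcal T(z)=z-\mathcal K(z)$ is monotone and 2-Lipschitz for $\|\cdot\|_\kappa$, and
$$\|z-z_*\|_\kappa\le26M^3\sqrt\kappa\,\|\mathcal T(z)\|_\kappa. \tag{4.3}$$

*Proof.* First let $z$ denote the difference of two inputs and $z'$ the difference of their outputs. Let $h$ be the difference of the values of $D+F$ at the two outputs. Then $\langle h,x'\rangle\ge0$ and
$$h+\sqrt\kappa A(x'-x)+By=0,\qquad Q(y'-y)=\sqrt\kappa B^Tx'.$$
Consequently
$$\langle z-z',z\rangle_\kappa=\langle A(x-x'),x\rangle-\kappa^{-1/2}\langle By,x'\rangle=\|x-x'\|_A^2+\kappa^{-1/2}\langle h,x'\rangle, \tag{4.4}$$
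which proves monotonicity.

Testing the first equation with $x'$ and using (3.2), we obtain
$$\kappa^{-1/2}\|y'-y\|_Q=\|B^Tx'\|_{Q^{-1}}\le\|x'\|_A\le\|x\|_A+\kappa^{-1/2}\|y\|_Q\le\sqrt2\,\|z\|_\kappa.$$
Together with (4.4), this shows that $t=\|z-z'\|_\kappa$ satisfies $t^2\le t\|z\|_\kappa+2\|z\|_\kappa^2$. Hence $t\le2\|z\|_\kappa$.

Now let $z$ be a single input and $z'=\mathcal K(z)$. The pair $(x',y)$ solves (4.1) with data $f+\sqrt\kappa A(x-x')$ and $g-\kappa^{-1/2}Q(y'-y)$. Lemma 4.1 applies with $S\le\sqrt{2\kappa}\,\|\mathcal T(z)\|_\kappa$. Adding $\|x-x'\|_A$ and using $\kappa\ge4$ gives (4.3). ∎

### 4.2 The Anchored DABSOR Method

**Method 4.1.** Let $m=\lceil208M^3\sqrt\kappa\rceil$. One cycle maps $z_0$ to $z_m$ by computing, for $j=0,\dots,m-1$,
$$\bar z_j=\frac{z_0+jz_j}{j+1},\qquad z_{j+1/2}=\bar z_j-\frac{j}{2(j+1)}\mathcal T(z_j),\qquad z_{j+1}=\bar z_j-\frac12\mathcal T(z_{j+1/2}).$$
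The next cycle starts from $z_m$.

**Theorem 4.1.** Under (3.2) and Assumption 4.1, each cycle reduces $\|z-z_*\|_\kappa$ by a factor of at least two, for every initial waveform and every $L$. A reduction by $\varepsilon\le1/2$ therefore takes $O(M^3\sqrt\kappa\log(1/\varepsilon))$ sweeps.

*Proof.* A cycle is the fast extragradient method of Lee and Kim. For a monotone 2-Lipschitz map with zero $z_*$, [14, Theorem 4.1] states that $\|\mathcal T(z_m)\|_\kappa\le4\|z_0-z_*\|_\kappa/m$. Combine this with (4.3). ∎

**Remark 4.1.** Take backward Euler with arbitrary steps $\triangle t_n$, weight the time levels by $\triangle t_n$, and set $\sigma=1/\min\triangle t_n$. Then $\langle De,e\rangle\ge0$ and $\|D\|\le2\sigma$. The theorem therefore covers time-dependent spatial operators that are uniformly strongly monotone and Lipschitz relative to $A$. Examples are variable viscosity and skew-symmetric Oseen convection that is bounded relative to $A$.

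### 4.3 The DABSOR Method with a Multiplier

Return to (3.1), with $D=\sigma\delta(Z)$. Let $\mu=\mu(Z)$ come from any fixed function with the properties in Lemma 2.2.

**Method 4.2.** Apply GMRES to the sweep
$$(D+A+\sqrt\kappa\,\mu A)x'=\sqrt\kappa\,\mu Ax-By+f,\qquad y'=y+\sqrt\kappa\,\mu Q^{-1}(B^Tx'+g).$$

This sweep still runs forward in time, with one velocity solve and one solve with $Q$ per level. For BDF(3)–BDF(5) one may take $\mu(\zeta)=1-\eta\zeta$ with suitable $\eta\in(0,1)$ [17]. For BDF(6) one may take $\mu(\zeta)=1-\frac{13}9\zeta+\frac{25}{36}\zeta^2-\frac19\zeta^3$ [18, Proposition 2.1].

**Theorem 4.2.** Under Assumption 2.1 and (3.2), Method 4.2 reduces the residual by $\varepsilon\le1/2$ in $O(\sqrt\kappa\log(1/\varepsilon))$ sweeps on every window. The constant depends only on $\delta$ and $\mu$.

*Proof.* Multiply the velocity equation by $\mu^{-1}$ and use $\hat y=\mu^{-1}y$ as the pressure. The system and the sweep become (4.1) and (4.2), with $D$ replaced by $\mu^{-1}D$ and with $F(x)=\mu^{-1}Ax$. By Lemma 2.1(a,b), Assumption 4.1 holds with $M$ depending only on $\delta$ and $\mu$. The substitution and its inverse are bounded independently of $L$ and $\kappa$.

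For a linear problem, a cycle of Method 4.1 multiplies the error by a polynomial $p$ in the linear part of $\mathcal T$, with $p(0)=1$ and degree at most $2m$. In the new variables this operator has norm at most $1/2$. In the original variables its $j$-th power therefore has norm $O(2^{-j})$. The minimizing property of GMRES completes the proof. ∎

The same substitution shows that the estimate of Lemma 4.1 holds for (3.1), with $C$ in place of $18M^3$.

## 5 The Optimal Number of Sweeps on a Window

### 5.1 The Upper Bound

**Lemma 5.1.** Let Assumption 2.1, (3.2) and (3.4) hold. In the norm $\|\cdot\|_\kappa$:

(i) $\|T\|\le C_0$ and $\|T^{-1}\|\le C\sqrt\kappa$;

(ii) $\displaystyle\|(vI+T)^{-1}\|\le\frac{C}{|v|\,(\alpha-|\arg v|)}$ for $v\ne0$ with $|\arg v|<\alpha$;

(iii) $\|e^{-tT}\|\le e^{CL}$ for all $t\ge0$.

*Proof.* We have $T=\mathbf T(Z)$, where $\mathbf T(\zeta)$ is obtained by replacing $D$ with the number $s=\sigma\delta(\zeta)$. In the orthonormal variables $X=A^{1/2}x$ and $Y=\kappa^{-1/2}Q^{1/2}y$, the homogeneous sweep is
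$$(I+H)X'=X-GY,\qquad Y'=Y+G^TX',$$
where $H=\kappa^{-1/2}(I+sA^{-1})$, $G=A^{-1/2}BQ^{-1/2}$ and $\|G\|\le1$.

(i) The matrix $H$ is normal, with eigenvalues in the sector $|\arg\lambda|\le\pi-\alpha$. Hence $\|(I+H)^{-1}\|\le1/\sin\alpha$. This gives $\|\mathbf T(\zeta)\|\le C_0$, and Lemma 2.1(a) applies. The bound on $T^{-1}$ follows as in the proof of (4.3), since the estimate of Lemma 4.1 holds for (3.1).

(ii) It suffices to bound the symbol. For $|v|\ge2C_0$ use the Neumann series, so let $|v|<2C_0$. The equation $(vI+\mathbf T(\zeta))(X,Y)=(r_1,r_2)$ gives $X=(X'+r_1)/(1+v)$ and, with $u=v/(1+v)$,
$$(uI+H)X'+GY=\frac{r_1}{1+v},\qquad vY-G^TX'=r_2.$$
Taking inner products cancels the terms containing $G$:
$$u\|X'\|^2+\langle HX',X'\rangle+\bar v\|Y\|^2=\frac{\langle r_1,X'\rangle}{1+v}+\langle Y,r_2\rangle.$$
Here $|1+v|\ge1$, $|u|\ge c|v|$ and $|\arg u|\le|\arg v|$.

Put $\alpha_v=\alpha-|\arg v|$. If $\operatorname{Im}s\ge0$, the three terms on the left have arguments in $[-|\arg v|,\pi-\alpha]$, an interval of length $\pi-\alpha_v$. The case $\operatorname{Im}s<0$ is symmetric. The modulus of their sum is therefore at least $\sin(\alpha_v/2)$ times the sum of their moduli. It follows that $c\,\alpha_v|v|\,\|(X',Y)\|\le\|(r_1,r_2)\|$. Since $\|X\|\le\|X'\|+\|r_1\|$, this proves (ii).

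(iii) Choose $\rho_0\in(0,1)$ with $\operatorname{Re}\delta\ge0$ on $|\zeta|<\rho_0$. On this disc, the calculation (4.4) with real parts shows that $\mathbf T(\zeta)$ has positive semidefinite Hermitian part. So $\|e^{-t\mathbf T(\zeta)}\|\le1$, and Lemma 2.1(a) gives $\|e^{-tT}\|\le\rho_0^{-L}$. ∎

*Proof of the upper bound in Theorem 3.1.* We construct a real polynomial with $p(0)=1$, $\|p(T)\|\le\varepsilon$ and degree at most $C\Phi$. Let
$$E_{\gamma,b}(w)=\sum_{j\ge0}\frac{w^j}{\Gamma(\gamma j+b)},\qquad \phi(\lambda)=\Gamma(3+\gamma)E_{\gamma,3+\gamma}(-\lambda).$$
Then $\phi(0)=1$. The inequalities $\Gamma(\gamma j+b)\ge\Gamma(\gamma j+1)\Gamma(b)$ for $b\ge1$ and $x^{\gamma j}\le\Gamma(\gamma j+1)e^x$ for $x\ge0$ give
$$|\phi(\lambda)|\le2\exp\big((2|\lambda|)^{1/\gamma}\big). \tag{5.1}$$

*Step 1: an entire function that contracts.* If $\operatorname{Re}\xi\ge1$, then $\alpha-|\arg\xi^\gamma|\ge\gamma/|\xi|$. By Lemma 5.1(ii), $\|(\xi^\gamma I+aT)^{-1}\|\le C|\xi|^{1-\gamma}$ for all $a>0$. Moreover,
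$$E_{\gamma,3}(-aT)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^\xi\,\xi^{\gamma-3}(\xi^\gamma I+aT)^{-1}\,d\xi.$$
To verify this, move the line far to the right, expand the resolvent, and use $\frac1{2\pi i}\int e^\xi\xi^{-b}d\xi=1/\Gamma(b)$. The integrand is $O(|\xi|^{-2})$, so $\|E_{\gamma,3}(-aT)\|\le C$. Since
$$\phi(aT)=\Gamma(3+\gamma)(aT)^{-1}\big(\tfrac12I-E_{\gamma,3}(-aT)\big),$$
we obtain $\|\phi(aT)\|\le e^{-1}$ for $a=C\sqrt\kappa$ with $C$ large.

Fix this $a$ and put $n=\lceil\ell\rceil+2$. Then $\|\phi(aT)^n\|\le e^{-n}\le\varepsilon/3$ and $\ell\le n\le C\ell$.

*Step 2: a bound independent of $L$.* Suppose $\Psi$ is entire and $|\Psi|\le e^W$ on $|\lambda|=2C_0$, where $W\ge0$. By Cauchy's estimates, its Taylor polynomial $p$ of degree $\lceil2(W+n)\rceil$ satisfies
$$\|p(T)-\Psi(T)\|\le e^{-n}. \tag{5.2}$$
Apply this to $\Psi(\lambda)=\phi(a\lambda)^n$. By (5.1), degree $C\ell\kappa^{1/(2\gamma)}$ suffices. This equals $C\Phi$ when $\Lambda=\kappa^{1/(2\gamma)}$.

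*Step 3: a bound depending on $L$.* The function $E_{\gamma,b}(-x)$ is completely monotone for $0<\gamma\le1$ and $b\ge\gamma$ [19]. By Bernstein's theorem, there is a probability measure $P$ on $[0,\infty)$ with
$$\phi(\lambda)^n=\int e^{-t\lambda}\,dP(t).$$
Since $\phi$ is entire, all exponential moments of $P$ are finite and the formula holds for every complex $\lambda$. With $u=(1+L/n)^\gamma$, (5.1) gives
$$P(t>t_*)\le e^{-ut_*}\phi(-u)^n\le e^{C(n+L)-ut_*}.$$
Define
$$\Psi(\lambda)=\int e^{-a\min(t,t_*)\lambda}\,dP(t),\qquad t_*=C'\,\frac{n+L}u=C'n(1+L/n)^{1-\gamma}.$$
Then $\Psi(0)=1$. If $C'$ is large, Lemma 5.1(iii) yields
$$\|\Psi(T)-\phi(aT)^n\|\le2e^{CL}P(t>t_*)\le e^{-n}.$$
Now apply (5.2) with $W=2C_0at_*$. This gives $\|p(T)\|\le3e^{-n}\le\varepsilon$ with degree at most $C\sqrt\kappa\,\ell\,(1+L/\ell)^{1-\gamma}$. ∎

### 5.2 A Growth Lemma

A bound on a window controls only $L$ Taylor coefficients of a symbol. The next lemma turns this information into a lower bound on growth.

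**Lemma 5.2.** Let $\alpha<\pi/2$, and let $d$ be either $\delta$ or $1/\delta$. There are constants $R_0,\ell_0\ge2$ and $c>0$ with the following property. Let $R\ge R_0$, $\ell=\log(1/\varepsilon)\ge\ell_0$, $L\ge\ell R^{1/\gamma}$ and $V>0$. Suppose that $\Psi$ is analytic on $|w|\le R$ and satisfies:

(a) $\Psi(w_0)=1$ for some $w_0\in[-1,0]$;

(b) $\log|\Psi(w)|\le V\sqrt{(1+|w|)/R}$;

(c) every point of $[1,R]$ lies within $e^{-4L}$ of a *good* number $t>0$.

Here $t$ is called good if, whenever $0<\eta<1$ and $|td(\zeta)|\le R$ on $|\zeta|\le1-\eta$, there is an analytic function $\vartheta$ on that disc with
$$|\vartheta|\le2\varepsilon/\eta,\qquad \Psi(td(\zeta))-\vartheta(\zeta)=O(\zeta^L).$$
Then $V\ge c\,\ell R^{1/\gamma}$.

*Proof.* We may assume $V\le L$. Put $\theta=\pi-\alpha$ and $\eta(t)=(t/R)^{1/4}+1/t$.

*Step 1: smallness on images of discs.* Let $t\in[t_0,R/t_0]$ be good, where $t_0$ is a large constant, and write $\eta=\eta(t)$. Assumption 2.1 gives $|d(\zeta)|\le C/(1-|\zeta|)$. On $|\zeta|\le1-\eta$ we therefore have
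$$1+|td(\zeta)|\le CR(t/R)^{3/4}\le R,\qquad \log|\Psi(td(\zeta))|\le CL(t/R)^{3/8}\le\eta L/2.$$
Also $\eta L/2\ge L/R\ge\ell$. The Schwarz lemma for a zero of order $L$ now gives, for $|\zeta|\le1-2\eta$,
$$|\Psi(td(\zeta))|\le\frac{2\varepsilon}\eta+e^{-\eta L}\Big(e^{\eta L/2}+\frac{2\varepsilon}\eta\Big)\le5\varepsilon t. \tag{5.3}$$

*Step 2: smallness on most of a sector.* As $\zeta\to1$ in the disc, $\limsup|\arg\delta|\le\pi/2<\theta$. So $|\arg d|=\theta$ at some point $\zeta_*\ne1$ of the closed disc. On the segments from $0$ to $\zeta_*$ and to $\bar\zeta_*$, the modulus $|d|$ lies between positive constants and $\arg d$ is Lipschitz. The argument runs from $0$ to $\theta$ on one segment and from $0$ to $-\theta$ on the other. For large constants $r_0$ and $C_1$, let
$$\mathcal E=\{w:\ r_0\le|w|\le R/r_0,\ \ |\arg w|\le\theta-C_1\eta(|w|)\}.$$

Given $w\in\mathcal E$, choose $\zeta$ on these segments with $\arg d(\zeta)=\arg w$. Then $w=td(\zeta)$ with $t$ comparable to $|w|$. The Lipschitz bound gives $1-|\zeta|\ge cC_1\eta(|w|)$.

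Let $t'$ be a good number within $e^{-4L}$ of $t$. For $C_1$ and $r_0$ large, (5.3) applies to $t'$ and $\zeta$. By (b) and Cauchy's estimate, $|\Psi'|\le e^{2L}$ on $|w|\le R/2$. Replacing $t'$ by $t$ thus changes $\Psi$ by at most $Ce^{-2L}\le C\varepsilon$. Hence
$$|\Psi(w)|\le C\varepsilon|w|\qquad(w\in\mathcal E). \tag{5.4}$$

*Step 3: a map from a half-disc.* On the half-disc $\operatorname{Re}\xi\ge0$, $|\xi|^\gamma\le c_2R$, define
$$\psi(\xi)=r_1-\xi^\gamma\exp\big(C_2(\xi^\gamma/R)^{1/4}\big).$$
Choose $r_1$ and $C_2$ large, then $c_2$ small, and then $R_0$ large. Then $|\psi|\le R/r_0$ throughout. We claim that $\psi$ maps the diameter into $\mathcal E$.

On the diameter, with $\rho=|\xi|^\gamma$,
$$\psi=r_1+\rho'e^{\pm i\theta'},\qquad \rho\le\rho'\le2\rho,\qquad \theta'=\theta-C_2\sin(\alpha/4)(\rho/R)^{1/4}\in[\pi/2,\theta].$$
Thus $|\psi|\ge r_1\sin\alpha\ge r_0$. The law of sines gives
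$$\theta-|\arg\psi|\ge C_2\sin(\alpha/4)(\rho/R)^{1/4}+\frac{r_1\sin\alpha}{|\psi|}.$$
Half of the last term exceeds $C_1/|\psi|$. If $\rho\ge r_1$, then $|\psi|\le3\rho$, and the first term exceeds $C_1(|\psi|/R)^{1/4}$. If $\rho<r_1$, then $|\psi|\le3r_1$. In that case the other half of the last term is at least $(\sin\alpha)/6$, which exceeds $C_1(|\psi|/R)^{1/4}$ for $R\ge R_0$. The claim follows.

*Step 4: the maximum principle.* On the positive axis $\psi$ is real, starts at $r_1$, and is at most $-1$ when $\xi^\gamma=r_1+1$. So $\psi(\xi_0)=w_0$ for some $0<\xi_0\le C$.

The function $\log|\Psi(\psi(\xi))/(1+\xi)|$ is subharmonic. It is at most $C-\ell$ on the diameter, by (5.4), and at most $2V$ on the arc, by (b). The harmonic measure of the arc at $\xi_0$ is
$$\frac4\pi\arctan\frac{\xi_0}{(c_2R)^{1/\gamma}}\le CR^{-1/\gamma}\le\frac12.$$
For $\ell_0$ large, evaluation at $\xi_0$ gives $-C\le(C-\ell)/2+CVR^{-1/\gamma}$. This proves the lemma. ∎

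### 5.3 The Lower Bound

Put $\beta=1/\omega-1$. For $\chi>0$, put $h=1+\chi\delta(\zeta)$. We use two kinds of scalar blocks.

A *coupled mode* $(\chi,b)$ has $A=\sigma/\chi$, $B=\sqrt{bA}$ and $Q=1$. It satisfies (3.2) when $(1+\chi)/\kappa\le b\le1$. In the variables $(X,y)=(A^{1/2}x,y)$, with squared norm $|X|^2+|y|^2/\kappa$, the symbol of $T$ is
$$\mathbf T(\zeta)=\frac1{h+\beta}\begin{pmatrix}h&\sqrt b\\-\tau\beta\sqrt b&\tau b\end{pmatrix}. \tag{5.5}$$
A number $m\ne1$ is an eigenvalue exactly when
$$\tau b=m\Big(h-\frac{\beta m}{1-m}\Big). \tag{5.6}$$

A *solenoidal mode* $\chi$ has $A=\sigma/\chi$ and contributes a zero row to $B$. Its symbol is $h/(h+\beta)$.

We also use Bernstein's growth inequality in the following form. If $q$ is a polynomial of degree at most $j$ and $0<\lambda_0\le1/2$, then
$$|q(\lambda)|\le\exp\big(3j\sqrt{|\lambda|+\lambda_0}\big)\max_{[\lambda_0,1]}|q|\qquad(\lambda\in\mathbb C). \tag{5.7}$$
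Indeed, the Green function $g$ of the complement of the interval satisfies $\cosh g(\lambda)\le1+4|\lambda-\lambda_0|$.

*Proof of the lower bound in Theorem 3.1.* Restarting shows that $N(\kappa,L,\varepsilon^j)\le jN(\kappa,L,\varepsilon)$, and $\Phi$ increases with $\ell$. We may therefore assume that $\ell$ exceeds any fixed constant, in particular that $\varepsilon\le1/6$.

*Step 1: the hard problem.* Put $\kappa'=\kappa-1$ and $\Delta=\min\{e^{-4L},(10\Phi)^{-2}\}$. Choose finite $\Delta$-dense subsets $\mathcal X\subset(0,\kappa']$ and $\mathcal B\subset[2/\kappa,1]$. Form the direct sum of:

- the coupled modes $(\chi,1)$ for $\chi\in\mathcal X$;
- the coupled modes $(1,b)$ for $b\in\mathcal B$;
- the solenoidal modes $\chi\in\mathcal X$.

Let $T$ be its window operator, of dimension $n$. The hard problem consists of $n$ copies of this sum. It belongs to $\mathcal P_\kappa$ and does not depend on $\omega$ or $\tau$.

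Suppose that for some $\omega,\tau$, GMRES reduces every residual of the hard problem by $\varepsilon$ in $k\le\Phi$ steps. We must show that $k\ge c\Phi$.

Work in orthonormal coordinates. Every positive semidefinite $n\times n$ matrix $W$ of trace one has the form $\sum_{i=1}^nr_ir_i^T$. The residual $(r_1,\dots,r_n)$ shows that $\min_p\operatorname{tr}(p(T)Wp(T)^T)\le\varepsilon^2$. This trace is convex in $p$ and linear in $W$, and $W$ ranges over a compact convex set. The minimax theorem gives a single polynomial with
$$\deg p\le k,\qquad p(0)=1,\qquad\|p(T)\|\le\varepsilon. \tag{5.8}$$

By Markov's inequality and the choice of $\Delta$, a polynomial of degree at most $2k$ is bounded on an interval of length at least $1/2$ by twice its maximum on any $2\Delta$-dense subset. We use this fact together with (5.7).

*Step 2: information from the first time level.* For the mode $(1,b)$, the matrix $\mathbf T(0)$ is diagonally similar to
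$$T_b=\frac1{2+\beta}\begin{pmatrix}2&1\\-\tau\beta b&\tau b\end{pmatrix}.$$
The entry $p(T_b)_{22}$ is a polynomial in $b$ of degree at most $k$. It equals $1$ at $b=0$ and has modulus at most $\varepsilon$ on $\mathcal B$. By (5.7), $1\le2\varepsilon\exp(3k\sqrt{2/\kappa})$, so
$$k\ge c\sqrt\kappa\,\ell. \tag{5.9}$$

The trace and determinant of $p(T_b)$ have degrees at most $k$ and $2k$ in $b$. On $\mathcal B$ they are bounded by $2\varepsilon$ and $\varepsilon^2$. For every complex $b$, the eigenvalues of $p(T_b)$ therefore have modulus at most
$$|\operatorname{tr}p(T_b)|+|\det p(T_b)|^{1/2}\le6\varepsilon\exp\big(3k\sqrt{|b|+2/\kappa}\big).$$
Given $m$, choose $b$ by (5.6) with $h=2$, so that $p(m)$ is one of these eigenvalues. For $\beta\ge0$ and $|m|\le1/2$ we obtain
$$\log|p(m)|\le5k\sqrt{\frac1\kappa+\frac{|m|(1+\beta|m|)}\tau}. \tag{5.10}$$

*Step 3: three parameter ranges.* Put $R=\Lambda^\gamma/10$. If $\alpha=\pi/2$ or $R<R_0$, then (5.9) finishes the proof. Otherwise
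$$R\le\sqrt\kappa/10,\qquad\kappa\ge100,\qquad L\ge\ell R^{1/\gamma}.$$
In each range below we verify the hypotheses of Lemma 5.2 with $V=CkR/\sqrt\kappa$. The lemma then gives
$$k\ge c\sqrt\kappa\,\ell R^{1/\gamma-1}\ge c\,\Phi.$$
The numbers $\chi\in\mathcal X$ come within $\Delta$ of every point of $[1,R]$. So do the numbers $\kappa'/\chi$, because $2R^2\le\kappa'$.

*Case 1: $\beta\le8R$.* Here $\omega\kappa'\ge\kappa/(12R)\ge8R$. For the mode $(\chi,1)$, the matrix (5.5) is an affine function of $\lambda=1/(1+\omega\chi\delta(\zeta))$, with coefficients independent of $\chi$. Its second row vanishes at $\lambda=0$. Thus $p(\mathbf T)_{22}=q(\lambda)$, where $\deg q\le k$ and $q(0)=1$.

Taking $\zeta=0$ shows that $|q|\le\varepsilon$ on a $2\Delta$-dense subset of $[\lambda_0,1]$, where $\lambda_0=1/(1+\omega\kappa')$. Set
$$\Psi(w)=q\Big(\frac w{w+\omega\kappa'}\Big),\qquad d=1/\delta,\qquad w_0=0.$$
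For $|w|\le R$ we have $|w/(w+\omega\kappa')|+\lambda_0\le24R(1+|w|)/\kappa$, so (5.7) gives (b). For $t=\kappa'/\chi$ we have $\Psi(td(\zeta))=p(\mathbf T(\zeta))_{22}$. Hence $t$ is good, by (5.8) and Lemma 2.1(c).

*Case 2: $\beta>8R$ and $\beta\tau\ge\kappa$.* Set
$$m(w)=\frac{1+w}{1+w+\beta},\qquad\Psi(w)=p(m(w)),\qquad d=\delta,\qquad w_0=-1.$$
For $|w|\le R$ we have $|m|\le2(1+|w|)/\beta\le1/2$. By (5.10),
$$\log|\Psi(w)|\le Ck(1+|w|)/\sqrt\kappa, \tag{5.11}$$
which implies (b). The function $\Psi(\chi\delta(\zeta))$ is the symbol of $p(T)$ on the solenoidal mode $\chi$. So each $\chi\in\mathcal X$ is good.

*Case 3: $\beta>8R$ and $\beta\tau<\kappa$.* We follow the small eigenvalue of the mode $(\chi,1)$. Substituting $h=1+\kappa'/w$ and $m=\tau wu/\kappa'$ in (5.6) gives
$$u-1=-\frac{wu}{\kappa'}+\frac{\beta\tau w^2}{\kappa'^2}\,\frac{u^2}{1-m}.$$
For $|w|\le R$ and $|u-1|\le1/2$ we have $|m|<1/5$, and the right side has modulus less than $1/10$. By Rouché's theorem there is a unique solution $u(w)$ in this disc. It is simple, hence analytic in $w$. Set
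$$m(w)=\tau wu(w)/\kappa',\qquad\Psi(w)=p(m(w)),\qquad d=1/\delta,\qquad w_0=0.$$
Then $|m|\le2\tau|w|/\kappa$ and $\beta|m|\le2|w|$. So (5.10) again gives (5.11), and hence (b).

Let $t=\kappa'/\chi$ with $\chi\in\mathcal X$, and suppose that $w=td(\zeta)$ satisfies $|w|\le R$ on $|\zeta|\le1-\eta$. The matrix (5.5) has the eigenvalue $m(w)$, with analytic eigenvector
$$\mathbf e=(X,1)^T,\qquad X=-\frac m{\tau(1-m)},\qquad|X|\le\frac{3R}\kappa\le\kappa^{-1/2}.$$
With $\mathbf H=p(\mathbf T)$, the second component of $\mathbf H\mathbf e$ is $\Psi(td(\zeta))$. Let $\vartheta$ be the second component of $\mathbf H^{[L]}\mathbf e$. The two differ by $O(\zeta^L)$, and Lemma 2.1(c) gives
$$|\vartheta|\le\sqrt\kappa\,\frac\varepsilon\eta\,\|\mathbf e\|_\kappa\le\frac{\sqrt2\,\varepsilon}\eta.$$
Thus $t$ is good.

The three cases cover all $\omega$ and $\tau$, so Theorem 3.1 is proved. ∎

### 5.4 Relaxation and Acceleration Used Separately

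For backward Euler, Theorem 3.1 gives a count of order $\sqrt\kappa$ on every window. Neither ingredient achieves this alone. Recall that the spectral radius on the infinite interval is $\rho_\infty=\max_{|\zeta|\le1}\rho(I-\mathbf T(\zeta))$; see [1, Lemma 2.2].

**Theorem 5.1.** Let $\delta=1-\zeta$ and $\kappa\ge16$. Consider the problem formed by the coupled mode $(\kappa-1,1)$ and one solenoidal mode.

(a) For all $0<\omega<2$ and $\tau>0$, unaccelerated DABSOR has $\rho_\infty\ge1-8/\kappa$.

(b) If $\omega=1$, then $\sup_L\|p(T)\|\ge(1-1/\kappa)^k$ for every $\tau>0$ and every polynomial $p$ of degree at most $k$ with $p(0)=1$.

*Proof.* For the coupled mode, $h$ fills the disc $\mathcal D=\{|h-\kappa|\le\kappa-1\}$.

(a) Suppose $\rho_\infty<\lambda_1=1-8/\kappa$. The solenoidal mode at $\zeta=1$ has iteration factor $1-\omega$, so $\beta<\kappa/8$. By (5.6), the function
$$h(\lambda)=\frac\tau{1-\lambda}+\beta\,\frac{1-\lambda}\lambda$$
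avoids $\mathcal D$ for $|\lambda|\ge\lambda_1$. It tends to $+\infty$ as $\lambda\uparrow1$. Hence $h(\lambda_1)>2\kappa-1$, which forces $\tau>8$.

If $\tau\le8\beta$, take $\lambda=e^{i\varphi}$ with $\sin^2(\varphi/2)=\tau/(8\beta)$. Then $\operatorname{Re}h=\tau/4$ and $|h|^2=\tau\beta/2$. It follows that $|h-\kappa|^2-(\kappa-1)^2=\tau(\beta-\kappa)/2+2\kappa-1<0$, a contradiction.

If $\tau>8\beta$, then $h(-1)>\tau/4>1$, while $h(-\infty)=-\beta<1$. So $h(\lambda)=1\in\mathcal D$ for some $\lambda<-1$, again a contradiction.

(b) This is the disc obstruction of [5]. For $\beta=0$ the matrix (5.5) is triangular, and its eigenvalue $\tau/h$ fills the disc with diameter $[\tau/(2\kappa-1),\tau]$. The ratio of radius to centre is $1-1/\kappa$. The maximum principle in the exterior of the disc gives $\max|p|\ge(1-1/\kappa)^k$ on the disc. Finally, $\sup_L\|p(T)\|=\max_{|\zeta|\le1}\|p(\mathbf T(\zeta))\|$. ∎

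## 6 Concluding Remarks

Theorem 3.1 determines, up to constants, what the Krylov acceleration proposed in [1] can achieve in the worst case. With the parameters (3.4), A-stable formulae need no windowing to keep the count $\sqrt\kappa\log(1/\varepsilon)$. For the other formulae in the class, the loss $\Lambda^{1-2\alpha/\pi}$ cannot be removed by tuning $\omega$ and $\tau$, but a multiplier removes it.

The results count exact sweeps in exact arithmetic, and the constants have not been optimized. The matrix $Q$ is fixed in time, so $\kappa$ generally depends on the step size. For an inf-sup stable discretization and a scaled pressure mass matrix, $\kappa=O(1+\triangle t^{-1})$ independently of the mesh. The lower bound is a worst case over $\mathcal P_\kappa$, and a particular flow domain may be easier. Whether scalar parameters that change from sweep to sweep can avoid the loss is left open.
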